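\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\E{\mathcal{E}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\RC{\mathcal{R}}
\def\ob{\bar{\omega}}
\def\ep{\varepsilon}
\def\Borel{\mathrm{Borel}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Large Economies with Infinite-Dimensional Commodity Spaces: Walrasian Equilibria without Interior Points, and the Necessity of Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Khan and Sagara study Walrasian equilibria of nonconvex economies on a saturated space of agents when the positive cone has an interior point and the consumption set is weakly compact. We prove existence with no interior point and with no properness or other bound on marginal rates of substitution. Prices are finite at the aggregate endowment but may be infinite elsewhere. The result holds in every ordered separable Banach space under a condition on endowments that is automatic in their setting, and in Banach lattices with solid consumption sets without that condition. Budget sets need to be compact at one price only. In spaces of measures, including $\ell^1$, this allows the whole positive cone as consumption set. We also prove that saturation is necessary for existence in infinite dimensions, and we correct two earlier statements.
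\end{abstract}

\tableofcontents

\section{Introduction}
The existence theorem of Aumann \cite{au66} asks little of a large economy. Agents may consume anywhere in the positive cone, and their preferences need not be convex or, as Schmeidler \cite{sc69} showed, complete. With infinitely many commodities, the known theorems fall into two groups. The first assumes that the positive cone has an interior point and that consumption sets are weakly compact. It begins with Khan and Yannelis \cite{ky91} for convex preferences and continues with \cite{po97,mdr03,le13} for nonconvex ones. Khan and Sagara \cite{ks16} treat this setting by relaxing the economy and then purifying on a saturated space of agents; the latest versions known to us are \cite{ks17} and \cite{jl20}. The interior hypothesis excludes $\ell^r$ and $L^r$ for $r<\infty$ as well as spaces of measures, and Sagara \cite{sa17} poses its removal in dual spaces as an open question. The second group admits such spaces but controls marginal rates of substitution, through uniform bounds, uniform substitutability or uniform properness. See \cite{mc75,oz94,po97,mdr04} for measures and \cite{amm04} for reflexive Banach lattices.

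We show that neither an interior point nor such control is needed, provided that a price system may assign infinite cost to some bundles. Prices of this kind go back to Peleg and Yaari \cite{py70}; see also \cite{abb87}. They cannot be avoided (Example \ref{ex:price}), and they are ordinary continuous functionals whenever the aggregate endowment is an interior point. With finitely many agents one can work inside the ideal generated by the aggregate endowment, which contains every feasible bundle. With a continuum of agents feasible bundles can leave that ideal, so another argument is required.

Theorem \ref{main} and Corollary \ref{lottery} remove the interior hypothesis from the main theorem of \cite{ks16}. The former also weakens compactness of the consumption set, and asks only that preferences be acyclic. Theorem \ref{aumann} extends Aumann's theorem to measures on a Polish space, with the full cone as consumption set and exact market clearing. Theorem \ref{dual} treats dual spaces and $L^\infty$. Theorem \ref{nec} shows that saturation is necessary. Necessity was known for Lyapunov's theorem and for convexity of integrals \cite{ks13,po08,sy08}, and for large games \cite{ks09}. For markets, the closest results that we know use nonseparable commodity spaces \cite{ty01} or externalities \cite{hswy26}. Our construction uses neither.

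The existence proof has four steps.
\begin{itemize}
\item We open finitely many markets and mix into each of their prices one fixed price with compact budget sets. The finite-dimensional Gale--Nikaido--Debreu lemma then applies.
\item As more markets open, we take a relaxed limit of consumption and income \emph{jointly}. Incomes need not converge.
\item We take a $\Gamma$-limit of the prices. On a lattice this limit is again additive. In general it is not, and a second limit is needed.
\item Nonsatiation and feasibility restore the budget constraints, as in \cite{po97,le13,ks16}. Saturation is used only at the end, to purify, as in \cite{ks16}.
\end{itemize}

Two of our hypotheses have no counterpart in \cite{ks16}: consumption sets are star-shaped, and they are solid when prices in $L^1$ are sought. Examples \ref{ex:star} and \ref{ex:solid} show that Theorems 3.1(ii) and 3.3 of \cite{ks16} are false without some such conditions.\footnote{All references to \cite{ks16} are to the arXiv version.}

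\section{Preliminaries}
Throughout, $(T,\Sigma,\mu)$ is a complete finite measure space, normalized so that $\mu(T)=1$.

\subsection{Commodity Spaces and Price Systems}
We treat two settings together.
\begin{description}
\item[(B)] $E$ is a separable Banach space ordered by a closed convex cone $E_+$, and $E'=E^*$. The \emph{strong} topology is the norm topology. The cone need not be pointed unless we say so.
\item[(M)] $E=M(S)$ is the space of finite signed Borel measures on a Polish space $S$, with the usual order and the variation norm, and $E'=C_b(S)$. The \emph{strong} topology is, by convention, $\sigma(E,E')$.
\end{description}
In both, \emph{weak} refers to $\sigma(E,E')$. The cone $E_+$ is Polish in the strong topology, and measurability refers to its Borel sets. A measurable $E_+$-valued function $f$ is \emph{integrable} if $\int\|f\|<\infty$. Its integral is taken in the Bochner sense in (B) and setwise in (M).

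Let $E'_+$ be the set of positive functionals in $E'$. There is a sequence $\{\varphi_k\}$ in $E'_+$ such that
\begin{equation}\label{cone}
E_+=\{x\in E\mid \varphi_k(x)\ge0\text{ for every }k\}.
\end{equation}
In (B) this follows from separation and the Lindel\"of property of $E\setminus E_+$. In (M) take the functions $\min\{1,j\,\mathrm{dist}(\cdot,S\setminus U)\}$, where $j\in\N$ and $U$ runs through a countable base closed under finite unions.

\begin{dfn}
A \emph{price system} is an additive, positively homogeneous function $p:E_+\to[0,\infty]$ with $p(0)=0$. It is \emph{regular} if it is the pointwise sum of a sequence in $E'_+$.
\end{dfn}

Price systems are monotone. A regular one is weakly lower semicontinuous, and $p(\int f)=\int p(f)$ for integrable $f\ge0$ by monotone convergence. On $L^r(\nu)$, $1\le r<\infty$, the regular price systems are the maps $x\mapsto\int qx\,d\nu$ with $q$ measurable and $[0,\infty]$-valued. On $M(S)$ they are the maps $x\mapsto\int q\,dx$ with $q:S\to[0,\infty]$ lower semicontinuous.

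For $v\in E_+$ let $E_v$ be the set of $x$ with $-rv\le x\le rv$ for some $r>0$. If $p(v)<\infty$, then $p$ defines a positive linear functional on $E_v$, with $|p(x)|\le rp(v)$ for such $x$ and $r$. In particular $p\in E^*_+$ if $v$ is a norm interior point of $E_+$.

We use the compactness theorem for $\Gamma$-convergence \cite[Propositions 6.8 and 8.1, Theorem 8.5]{dm93}. Every sequence of functions $c_n:Y\to[0,\infty]$ on a separable metric space has a subsequence with a \emph{$\Gamma$-limit}. This is a lower semicontinuous $c:Y\to[0,\infty]$ such that, along the subsequence, $c(y)\le\liminf c_n(y_n)$ whenever $y_n\to y$, and every $y$ has a \emph{recovery sequence} $y_n\to y$ with $c_n(y_n)\to c(y)$.

\subsection{Relaxed Controls}
For a Polish space $Y$, let $\Pi(Y)$ be the space of Borel probability measures on $Y$ under weak convergence. A \emph{relaxed control} is a measurable map $\lambda:T\to\Pi(Y)$, and $\RC(T,Y)$ is the set of these. We write $\iint v\,d\lambda$ for $\int_T\int_Yv\,\lambda(t,dy)\,d\mu$. A property holds \emph{$\lambda$-a.e.}\ if, for a.e.\ $t$, it holds at $\lambda(t)$-almost every point. The next result is a form of Fatou's lemma for Young measures; compare Balder \cite{ba00}.

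\begin{prop}\label{limit}
Let $Z$ be a compact metric space and $\{\Lambda_n\}$ a sequence in $\RC(T,Z)$. There is $\Lambda\in\RC(T,Z)$ such that:
\begin{enumerate}[\rm(i)]
\item $\iint v\,d\Lambda\le\limsup_n\iint v\,d\Lambda_n$ for every lower semicontinuous $v:Z\to[0,\infty]$.
\item For a.e.\ $t$, every open set that meets the support of $\Lambda(t)$ has positive $\Lambda_n(t)$-measure for infinitely many $n$.
\end{enumerate}
\end{prop}

\subsection{Purification in Saturated Measure Spaces}
The space $(T,\Sigma,\mu)$ is \emph{saturated} if $L^1(\mu|_A)$ is nonseparable whenever $\mu(A)>0$. By Hoover and Keisler \cite{hk84} (see also \cite{ks09}), this is equivalent to the following property. If $Y_0,Y$ are Polish, $\rho\in\Pi(Y_0\times Y)$, and the law of $g:T\to Y_0$ is the first marginal of $\rho$, then $(g,f)$ has law $\rho$ for some measurable $f:T\to Y$. We need this familiar consequence.

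\begin{prop}\label{purify}
Let $(T,\Sigma,\mu)$ be saturated, $\lambda\in\RC(T,Y)$ and $G\in\Sigma\otimes\Borel(Y)$. If $(t,y)\in G$ holds $\lambda$-a.e., then there is a measurable $f:T\to Y$ with law $\int\lambda(t)\,d\mu$ such that $(t,f(t))\in G$ a.e.
\end{prop}

\section{Large Economies without Interior Points}
\subsection{Economies and Equilibria}
An economy is a list $\E=\{(T,\Sigma,\mu),X,\succ,\omega\}$. Agent $t$ has a consumption set $X(t)\subset E_+$, a strict preference relation $\succ_t$ on $X(t)$, and an endowment $\omega(t)\in X(t)$. The function $\omega$ is integrable, with $\ob=\int\omega\,d\mu$. We always suppose that $\varphi(\ob)>0$ for some $\varphi\in E'_+$; for a pointed cone this says that $\ob\ne0$. Put $P(t,x)=\{y\in X(t)\mid y\succ_tx\}$, and call $x\in X(t)$ a \emph{satiation point} if $P(t,x)$ is empty.

\begin{assmp}\label{pref}
\begin{enumerate}[(i)]
\item The sets $\{(t,x)\mid x\in X(t)\}$ and $\{(t,x,y)\mid y\succ_tx\}$ are product measurable.
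\item Each $\succ_t$ is acyclic (in particular, irreflexive).
\item If $y\succ_tx$, and $x_n\to x$ weakly and $y_n\to y$ strongly in $X(t)$, then $y_n\succ_tx_n$ for all large $n$.
\end{enumerate}
\end{assmp}

A jointly measurable utility function that is strongly continuous and weakly upper semicontinuous gives such preferences. In (B), a maximum of finitely many norm continuous concave functions is an example, although it need not be weakly continuous.

\begin{assmp}\label{cap}
There are a regular price system $h$ with $0<h(\ob)<\infty$ and $\gamma\in L^1(\mu)$ such that, for all $t\in T$ and $r\ge0$, the set $K(t,r)=\{x\in X(t)\mid h(x)\le r\}$ is weakly compact, and $\|x\|\le\gamma(t)+h(x)$ on $X(t)$.
\end{assmp}

Weakly compact, integrably bounded consumption sets satisfy this with $h=\varphi$. So does $X(t)=\ell^r_+$, $1<r<\infty$, with $h(x)=\sum_kx_k$, if $\ob$ is summable. In (M) it always holds for $X(t)=E_+$, as the proof of Theorem \ref{aumann} shows.

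\begin{assmp}\label{surv}
For every $t\in T$:
\begin{enumerate}[(i)]
\item There are $z(t)\in X(t)$ and $\ep(t)>0$ with $\omega(t)-z(t)\ge\ep(t)\ob$.
\item Every satiation point $x$ satisfies $x\ge\omega(t)$.
\item If $x\in X(t)$ is not a satiation point and $\ep>0$, then $y\le x+\ep\ob$ for some $y$ in the convex hull of $P(t,x)$.
\item $X(t)$ is star-shaped about $z(t)$; for instance, it is convex.
\end{enumerate}
\end{assmp}

Condition (iii) implies that, whenever $x$ is not a satiation point,
\begin{equation}\label{lns}
\inf_{y\in P(t,x)}p(y)\le p(x)\quad\text{for every regular $p$ with $p(\ob)<\infty$.}
\end{equation}

The budget and demand sets are
\begin{align*}
B(t,p)&=\{x\in X(t)\mid p(x)\le p(\omega(t))\},\\
D(t,p)&=\{x\in B(t,p)\mid P(t,x)\cap B(t,p)=\emptyset\}.
\end{align*}
An \emph{allocation} is an integrable $f$ with $f(t)\in X(t)$ a.e.\ and $\int f\,d\mu\le\ob$, so disposal is free. A \emph{relaxed allocation} is a $\lambda\in\RC(T,E_+)$ with $\lambda(t)(X(t))=1$ a.e., $\iint\|x\|\,d\lambda<\infty$ and $\iint x\,d\lambda\le\ob$. An allocation $f$ is in the \emph{core} if there are no $A\in\Sigma$ with $\mu(A)>0$ and integrable $g$ such that $g(t)\succ_tf(t)$ on $A$ and $\int_Ag\,d\mu\le\int_A\omega\,d\mu$.

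\begin{dfn}
Let $p$ be a price system with $0<p(\ob)<\infty$ and $p(\omega(t))<\infty$ a.e.
\begin{enumerate}[(i)]
\item For an allocation $f$, the pair $(p,f)$ is a \emph{Walrasian equilibrium} if $f(t)\in D(t,p)$ a.e.
\item For a relaxed allocation $\lambda$, the pair $(p,\lambda)$ is a \emph{relaxed Walrasian equilibrium} if $x\in D(t,p)$ holds $\lambda$-a.e.
\end{enumerate}
\end{dfn}

Here almost every outcome of an agent's lottery is affordable. In \cite{ks16} a lottery need only be affordable on average. The two notions differ (Example \ref{ex:star}), and Corollary \ref{lottery} covers the second.

\subsection{Existence of Walrasian Equilibria in Banach Spaces}
Call $X(t)$ \emph{solid} if $0\le y\le x\in X(t)$ implies $y\in X(t)$. Call $\omega$ \emph{commensurate} if for every $\delta>0$ there are a simple function $\omega':T\to E_{\ob}$ and $\eta\in L^1_+(\mu)$ such that $\int\eta\,d\mu<\delta$ and
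$$
-\eta(t)\ob\le\omega(t)-\omega'(t)\le\eta(t)\ob\quad\text{a.e.}
$$
This holds if $\omega$ takes finitely many values. It holds for every $\omega$ whose integral is an interior point of $E_+$, because simple functions are dense in $L^1(\mu,E)$. Our main result follows.

\begin{thm}\label{main}
Let $E$ be an ordered separable Banach space, and let $\E$ satisfy Assumptions \ref{pref}--\ref{surv} and one of the following conditions:
\begin{enumerate}[\rm(a)]
\item all agents have the same consumption set, and $\omega$ is commensurate;
\item $E$ is a Banach lattice, and every $X(t)$ is solid;
\item $\ob$ is a norm interior point of $E_+$.
\end{enumerate}
Then:
\begin{enumerate}[\rm(i)]
\item $\E$ has a relaxed Walrasian equilibrium.
\item If $(T,\Sigma,\mu)$ is saturated, $\E$ has a Walrasian equilibrium whose allocation is in the core.
\end{enumerate}
The price can be taken regular in case {\rm(b)}, and it belongs to $E^*_+$ in case {\rm(c)}. In these two cases \eqref{lns} may replace Assumption \ref{surv}{\rm(iii)}.
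\end{thm}

For lotteries that are affordable on average, star-shapedness is not needed.

\begin{cor}\label{lottery}
Let $E$ be an ordered separable Banach space. Suppose that all agents have the same weakly compact consumption set $X$, and utility functions $u(t,x)$ measurable in $t$ and weakly continuous in $x$. If $\omega$ is commensurate and Assumption \ref{surv}{\rm(i)--(iii)} holds, then there are a price system $p$ with $p(\ob)=1$ and a relaxed allocation $\lambda$ such that, for a.e.\ $t$, the income $p(\omega(t))$ is finite and $\lambda(t)$ maximizes $\int u(t,x)\,dQ$ over the $Q\in\Pi(X)$ with $p(\int x\,dQ)\le p(\omega(t))$.
\end{cor}

\begin{rem}
Under the hypotheses of \cite[Theorem 3.1]{ks16}, each $\omega(t)-z(t)$ is an interior point of $E_+$. Every nonzero positive functional is then positive at $\ob$, so $\ob$ is interior, $\omega$ is commensurate, and Assumption \ref{surv}(i) holds. Their nonsatiation condition puts $x$ in the weak closure of $P(t,x)$, which gives Assumption \ref{surv}(iii) by Mazur's theorem. Hence Corollary \ref{lottery} contains part (i) of their theorem, and Theorem \ref{main} contains part (ii) for star-shaped $X$. Case (c) also contains the theorem of \cite{jl20} for exchange economies with price-independent preferences. Cases (a) and (b) need no interior point. For example, (b) applies in a separable $L^r$, $1\le r<\infty$, to all strictly monotone preferences satisfying Assumption \ref{pref} on order intervals $[0,b(t)]$, provided that $b$ is integrable, $\ob$ is strictly positive and $\omega(t)\ge\ep(t)\ob$.
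\end{rem}

\subsection{Existence of Walrasian Equilibria on Spaces of Measures}
In setting (M), with $S$ a space of commodity characteristics, no compactness needs to be assumed.

\begin{assmp}\label{mono}
\begin{enumerate}[(i)]
\item $X(t)=E_+$, and $x+y\succ_tx$ for all $t\in T$ and $x,y\in E_+$ with $y\ne0$.
\item There is $\eta\in(0,1)$ such that $\int_A\omega\,d\mu\ge\eta\ob$ whenever $\mu(A)\ge1-\eta$.
\end{enumerate}
\end{assmp}

Condition (ii) is a continuum version of a condition of Wilson \cite{wi81}. It holds if $\omega(t)\le\beta(t)\ob$ for some $\beta\in L^1(\mu)$, and hence always when $S$ is finite. It also holds if $\omega(t)\ge\ep\ob$ on a set of positive measure, for some $\ep>0$.

\begin{thm}\label{aumann}
Let $E=M(S)$ with $S$ Polish, and let $\E$ satisfy Assumptions \ref{pref} and \ref{mono}. Then:
\begin{enumerate}[\rm(i)]
\item $\E$ has a relaxed Walrasian equilibrium $(p,\lambda)$ with $\iint x\,d\lambda=\ob$.
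\item If $(T,\Sigma,\mu)$ is saturated, $\E$ has a Walrasian equilibrium $(p,f)$ with $\int f\,d\mu=\ob$.
\end{enumerate}
In both, $p(x)=\int q\,dx$ for a lower semicontinuous, $\ob$-integrable $q:S\to(0,\infty]$.
\end{thm}

The choice $S=\N$ gives $\ell^1$, with preferences that are norm continuous on $\ell^1_+$. Compared with \cite{oz94,po97,mdr04}, the theorem places no bound on marginal rates of substitution and does not need $S$ to be compact. It does not contain those results, which yield better behaved prices under their own conditions on endowments.

\subsection{Existence of Walrasian Equilibria on Dual Spaces}
In this subsection $E$ is the dual of a separable Banach space, $E_+$ is a pointed weakly$^*$ closed convex cone, and integrals are Gelfand integrals. Measurability and both kinds of convergence in Assumption \ref{pref} refer to the weak$^*$ topology.

\begin{thm}\label{dual}
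Let all agents have the same weakly$^*$ compact consumption set $X$. Suppose that Assumptions \ref{pref} and \ref{surv} hold, together with one of the following:
\begin{enumerate}[\rm(a)]
\item $\omega$ is commensurate;
\item $E=L^\infty(\nu)$ for a countably generated $\sigma$-finite measure space, $X$ is solid, and $\ob$ is a norm interior point of $E_+$.
\end{enumerate}
Then $\E$ has a relaxed Walrasian equilibrium, and it has a Walrasian equilibrium if $(T,\Sigma,\mu)$ is saturated. In case {\rm(b)} the price can be taken in $L^1_+(\nu)$, and Assumption \ref{surv}{\rm(iii)} may be replaced by the condition that every nonsatiation point $x$ lies in the weak$^*$ closure of $P(t,x)$.
\end{thm}

Case (a) answers the question of \cite{sa17} for commensurate endowments, with prices understood as above.

\subsection{The Necessity of Saturation and the Role of the Hypotheses}
We return to settings (B) and (M). If $E_+$ spans an infinite-dimensional space, then $E_v$ is infinite dimensional for some $v\in E_+$. One may take $v=\sum2^{-k}x_k$ with linearly independent unit vectors $x_k\in E_+$, or any interior point.

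\begin{thm}\label{nec}
Let $E_+$ be pointed, let $v\in E_+$ with $\dim E_v=\infty$, and suppose that $(T,\Sigma,\mu)$ is not saturated. Then there are a norm compact convex set $X_0$ with $\{0,3v\}\subset X_0\subset[0,3v]$ and a function $u:T\times E_+\to\R$, measurable in $t$, and weakly continuous and strictly monotone in $x$, with the following property. If $X_0\subset X\subset E_+$, the economy with consumption set $X$, utility $u$ and endowments $\omega(t)=2v$ has no Walrasian equilibrium.
\end{thm}

If $X$ is $X_0$ or $[0,3v]$, then $3v$ is the only satiation point, and any other bundle is improved by moving toward $3v$. So Assumption \ref{surv} holds with $z(t)=0$. The choice $X=X_0$ falls under Theorem \ref{main}(a), and under (c) and the hypotheses of \cite[Theorem 3.1]{ks16} if $v$ is interior. The choice $X=[0,3v]$ falls under (b) if $E$ is a Banach lattice with order continuous norm. The choice $X=E_+$ in (M) falls under Theorem \ref{aumann}. Thus, for each fixed infinite-dimensional commodity space of these kinds, \emph{all economies in the class have a Walrasian equilibrium if and only if the space of agents is saturated}.

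We end with four examples. Below, $e_k$ is the $k$th unit vector.

\begin{exmp}[continuous prices need not exist]\label{ex:price}
This is a version of familiar examples \cite{jo84,mc86}. Let all agents have $X=\ell^1_+$, $\omega=(16^{-k})_k$ and $u(x)=\sum2^{-k}\sqrt{x_k}$. In equilibrium $u(f(t))\ge u(\omega)$ a.e., so feasibility and strict concavity force $f(t)=\omega$. The first-order conditions give $p(e_k)=2^{k-1}p(e_1)>0$, so $p$ is unbounded on the unit ball.
\end{exmp}

\begin{exmp}[Assumption \ref{cap} cannot be deleted]
Failures of this kind were first pointed out by Zame \cite{za86}. Let $X=\ell^2_+$ and let $\mu$ be nonatomic. Divide the goods into blocks $I_1,I_2,\dots$ with $|I_m|=2^m$, and give each agent $2^{-m}$ units of each good in $I_m$. Let $k_m:T\to I_m$ be uniformly distributed, and put $u(t,x)=\sum_m2^{-m}\sqrt{x_{k_m(t)}}$. All other hypotheses of Theorem \ref{main}(a) and (b) hold.

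Suppose that $(p,f)$ is an equilibrium with $p(\ob)=1$. The function $c(t)=\sum_mp(e_{k_m(t)})$ has integral $\sum_k\ob_kp(e_k)\le1$. Buying equal amounts of finitely many of the goods $k_m(t)$ shows that $u(t,f(t))\ge c(t)^{-1/2}$. So $\int u(t,f(t))\,d\mu\ge1$ by Jensen's inequality. Feasibility gives $\int f_{k_m(t)}(t)\,d\mu\le1$ for each $m$. By strict concavity of the square root, $f_{k_m(t)}(t)=1$ a.e.\ for all $m$, which is impossible in $\ell^2$.
\end{exmp}

\begin{exmp}[star-shapedness cannot be deleted]\label{ex:star}
In $\R^2$, let $X$ be the union of the segments joining $(3,3)$ to $0$, to $a=(2,0)$ and to $b=(0,2)$. All agents have $\omega=(1,1)$ and $u(x)=\max\{2x_1-1,x_2\}$. Utility increases strictly along each segment toward $(3,3)$, so all hypotheses of \cite[Theorem 3.1]{ks16} hold. Affordable points of the diagonal have utility at most $1$, whereas $u(a)=3$ and $u(b)=2$. If $p_1\le p_2$, every demanded bundle lies on the segment from $a$ and has $x_1\ge2$. If $p_1>p_2$, every demanded bundle lies on the segment from $b$ and has $x_2\ge2$. So there is no Walrasian equilibrium with a positive price on any space of agents, contrary to part (ii) of that theorem.

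The error lies in \cite[Proposition 3.1]{ks16}, which identifies the two notions of relaxed demand. At $p=(3,2)$ the best affordable bundle has utility $23/11$, but the lottery $\frac56\delta_a+\frac16\delta_0$ is affordable on average and has expected utility $5/2$.
\end{exmp}

\begin{exmp}[solidity cannot be deleted]\label{ex:solid}
In $\ell^\infty$, let $e=(1,1,\dots)$, $d=(1/k)_k$ and $X=\{(2+a)e+bd\mid|a|+|b|\le1\}$. All agents have $\omega=2e$ and utility $a$. The set $X$ is convex and compact, and the hypotheses of \cite[Theorem 3.3]{ks16} hold with $z=e$. Let $p\in\ell^1_+$ with $p(e)=1$, so that $\theta=p(d)>0$. The point $(a,b)=(\theta,-1)/(1+\theta)$ is affordable, so the mean of $a$ under optimal choices is positive. But feasibility in coordinate $k$, with $k\to\infty$, makes that mean nonpositive. So there is no equilibrium with a price in $\ell^1_+$, pure or relaxed in either sense. Regarded in $L^1(\N,\sum2^{-k}\delta_k)$, the example also shows that the price in Theorem \ref{main}(a) cannot always be regular.
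\end{exmp}

\section{Concluding Summary}
In the economies considered here, an interior point makes equilibrium prices continuous, but equilibria exist without it. Compactness is needed only for the budget sets of one price, and in spaces of measures the aggregate endowment supplies such a price. Saturation cannot be weakened. We have not treated production or price-dependent preferences, which \cite{jl20} allows when the cone has an interior point. We also do not know whether commensurability can be dropped from Theorems \ref{main}(a) and \ref{dual}(a).

\appendix
\section{Appendix 1}
\subsection{Proofs of Propositions \ref{limit} and \ref{purify}}
\begin{proof}[Proof of Proposition \ref{limit}]
Let $\{v_i\}$ be dense in the unit ball of $C(Z)$. The functions $t\mapsto(2^{-i}\int v_i\,d\Lambda_n(t))_i$ are bounded in the Hilbert space $L^2(\mu,\ell^2)$. By weak compactness and Mazur's theorem, there are convex combinations $\bar\Lambda_m$ of $\{\Lambda_n\mid n\ge m\}$ whose associated functions converge in norm and, after passing to a subsequence, a.e. Since $\Pi(Z)$ is compact, $\bar\Lambda_m(t)$ converges a.e.\ to some $\Lambda(t)\in\Pi(Z)$. The portmanteau theorem and Fatou's lemma give (i). An open set that meets the support of $\Lambda(t)$ has positive $\bar\Lambda_m(t)$-measure for all large $m$, which gives (ii).
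\end{proof}

\begin{proof}[Proof of Proposition \ref{purify}]
The set $G$ belongs to the $\sigma$-algebra generated by countably many rectangles. Hence $G=\{(t,y)\mid(g(t),y)\in G'\}$ for a measurable $g:T\to\{0,1\}^\N$ and a Borel set $G'$. Let $\rho$ be the image of $\lambda(t,dy)\mu(dt)$ under $(t,y)\mapsto(g(t),y)$. Then $\rho(G')=1$, and it suffices to choose $f$ so that $(g,f)$ has law $\rho$.
\end{proof}

\subsection{Approximate Equilibria and Their Limits}
In this subsection $E$ is as in (B) or (M), and Assumptions \ref{pref} and \ref{cap} hold. Rescale the $\varphi_k$ so that $\sum\varphi_k(\ob)<\infty$, and replace $h$ by $h+\sum\varphi_k$. This preserves Assumption \ref{cap} and gives $\varphi_k\le h$ on $E_+$. Discarding a null set, we may assume that $h(\omega(t))<\infty$ for all $t$.

Let $\{\psi_k\}\subset E'$ separate points and include every $\varphi_k$. Define $J:E_+\to[-\infty,\infty]^\N$ by $Jx=(\psi_k(x))_k$. On each $K(t,r)$, the map $J$ is a homeomorphism for the weak topology, so these sets are metrizable. By the Lusin--Suslin theorem, $J(E_+)$ is Borel and $J^{-1}$ is Borel on it.

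We use the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{cv77}: a product measurable subset of the product of a complete probability space and a Polish space has a measurable projection, and has a measurable selection on that projection. Define the \emph{quasi-demand set}
$$
D^\circ(t,p)=\{x\in B(t,p)\mid p(y)\ge p(\omega(t))\text{ for all }y\in P(t,x)\}\supset D(t,p).
$$

\begin{lem}\label{meas}
If $c:E_+\to[0,\infty]$ is Borel and $w:T\to[0,\infty]$ is measurable, then
$$
H(c,w)=\{(t,x)\mid x\in X(t),\ c(y)\ge w(t)\text{ for all }y\in P(t,x)\}
$$
is product measurable. In particular, $D^\circ(\cdot,p)$ has a measurable graph if $p$ is regular.
\end{lem}

\begin{proof}
Let $\{U_j\}$ be a base for the strong topology of $E_+$. The set $T_j$ of those $t$ for which $c(y)<w(t)$ for some $y\in X(t)\cap U_j$ is measurable, and such a point $y_j(t)$ can be chosen measurably on $T_j$. By Assumption \ref{pref}(iii), $P(t,x)$ is strongly open in $X(t)$. So a pair $(t,x)$ with $x\in X(t)$ lies outside $H(c,w)$ exactly when $t\in T_j$ and $y_j(t)\succ_tx$ for some $j$.
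\end{proof}

\begin{lem}\label{approx}
For each $n$ there are a regular price system $p_n$ with $p_n(\ob)=1$ and $\lambda_n\in\RC(T,E_+)$ such that $x\in D^\circ(t,p_n)$ holds $\lambda_n$-a.e., and
\begin{equation}\label{feas}
\iint h\,d\lambda_n\le h(\ob),\qquad\iint\varphi_k\,d\lambda_n\le\varphi_k(\ob)+\frac{h(\ob)}n\quad(1\le k\le n).
\end{equation}
\end{lem}

\begin{proof}
Put $\varphi_0=0$ and
$$
g_k=\frac{h+n\varphi_k}{h(\ob)+n\varphi_k(\ob)}\qquad(0\le k\le n).
$$
There are constants $m_0,m_1>0$ with $m_0h\le g_k\le m_1h$ for all $k$. For $\alpha$ in the unit simplex of $\R^{n+1}$ let $p_\alpha=\sum\alpha_kg_k$. With $r(t)=(m_1/m_0)h(\omega(t))$, the set $B(t,p_\alpha)$ is a weakly closed subset of $K(t,r(t))$, and it contains $\omega(t)$. It has a maximal element, by the argument of \cite{be75}: otherwise the relatively open sets $\{x\mid y\succ_tx\}$, $y\in B(t,p_\alpha)$, would cover it, and a finite subcover would produce a cycle. Hence $D^\circ(t,p_\alpha)$ is nonempty.

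Let $\Phi(t,\alpha)$ be the set of $a\in[0,m_1r(t)]^{n+1}$ such that $\alpha\cdot a\le p_\alpha(\omega(t))$ and some $x\in D^\circ(t,p_\alpha)$ satisfies $g_k(x)\le a_k$ for all $k$. By Lemma \ref{meas}, $D^\circ(\cdot,p_\alpha)$ has a measurable selection. Applying $(g_0,\dots,g_n)$ to it gives an integrable selection of $\Phi(\cdot,\alpha)$.

We claim that $\Phi(t,\cdot)$ has a closed graph. Let $\alpha^j\to\alpha$ and $a^j\to a$, where $a^j\in\Phi(t,\alpha^j)$ is witnessed by $x_j$. We may assume that $x_j\to x$ weakly in $K(t,r(t))$. Lower semicontinuity gives $g_k(x)\le a_k$, and so $p_\alpha(x)\le\alpha\cdot a\le p_\alpha(\omega(t))$. Suppose that $y\succ_tx$ and $p_\alpha(y)<p_\alpha(\omega(t))$. Then $h(y)<\infty$, so every $g_k(y)$ is finite. For large $j$ we get $y\succ_tx_j$ and $p_{\alpha^j}(y)<p_{\alpha^j}(\omega(t))$, a contradiction. Thus $x\in D^\circ(t,p_\alpha)$ and $a\in\Phi(t,\alpha)$.

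Let $\hat\mu$ be the completed product of $\mu$ and Lebesgue measure on $T\times[0,1]$. It is nonatomic. Over such a space, the integral of an $\R^{n+1}$-valued multifunction is convex, and integration preserves closed graphs under an integrable bound; see \cite[D.II.4]{hi74} and \cite{au76}. Hence $\xi(\alpha)=\int\Phi(t,\alpha)\,d\hat\mu-(1,\dots,1)$ has nonempty convex values, a closed graph and a bounded range. Moreover $\alpha\cdot\zeta\le0$ for $\zeta\in\xi(\alpha)$, since $\int p_\alpha(\omega(t))\,d\mu=1$. By the Gale--Nikaido--Debreu lemma, there are $\alpha$ and an integrable selection $a(t,s)\in\Phi(t,\alpha)$ with $\int a_k\,d\hat\mu\le1$ for all $k$.

Choose a product measurable $f$ with $f(t,s)\in D^\circ(t,p_\alpha)$ and $g_k(f(t,s))\le a_k(t,s)$ for all $k$, $\hat\mu$-a.e. Let $p_n=p_\alpha$, and let $\lambda_n(t)$ be the law of $f(t,\cdot)$. The inequalities $\iint g_k\,d\lambda_n\le1$ give \eqref{feas}.
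\end{proof}

Write $w_n(t)=p_n(\omega(t))$, so that $\int w_n\,d\mu=1$. We pass to subsequences of $\{(p_n,\lambda_n)\}$ without relabeling; this preserves \eqref{feas}. Call $c:E_+\to[0,\infty]$ a \emph{limit cost} for such a subsequence if, for all $t\in T$ and $y\in X(t)$, there are $y_n\in X(t)$ with $y_n\to y$ strongly and $\limsup p_n(y_n)\le c(y)$.

\begin{lem}\label{joint}
Let $c$ be a limit cost. There is $\Lambda\in\RC(T,E_+\times[0,\infty])$ whose first marginal $\lambda$ is a relaxed allocation and such that, for $\Lambda$-a.e.\ $(t,x,w)$,
\begin{equation}\label{cost}
\text{$w$ is a cluster point of $\{w_n(t)\}$, and $c(y)\ge w$ for all $y\in P(t,x)$.}
\end{equation}
If $w=0$ holds $\Lambda$-a.e., then a subsequence of $\{w_n\}$ tends to $0$ in measure.
\end{lem}

\begin{proof}
Let $Z=[-\infty,\infty]^\N\times[0,\infty]^2$, with points $(\zeta,a,w)$. Let $\Lambda_n(t)$ be the image of $\lambda_n(t)$ under $x\mapsto(Jx,h(x),w_n(t))$, and let $\Lambda'$ be the limit given by Proposition \ref{limit}. By \eqref{feas}, $\iint a\,d\Lambda'\le h(\ob)$, so $a<\infty$ holds $\Lambda'$-a.e.

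Fix $t$ outside a null set, and a point $(\zeta,a,w)$ in the support of $\Lambda'(t)$ with $a<\infty$. By Proposition \ref{limit}(ii), there are $n_1<n_2<\cdots$ and $x_j\in D^\circ(t,p_{n_j})$ with
$$
(Jx_j,h(x_j),w_{n_j}(t))\to(\zeta,a,w).
$$
Eventually $x_j\in K(t,a+1)$. So $x_j$ converges weakly to a point $x\in X(t)$ with $Jx=\zeta$ and $h(x)\le a$. Let $y\in P(t,x)$, and take $y_n$ as in the definition of a limit cost. For large $j$ we have $y_{n_j}\succ_tx_j$, and hence $p_{n_j}(y_{n_j})\ge w_{n_j}(t)$. Therefore $c(y)\ge w$.

Let $\Lambda(t)$ be the image of $\Lambda'(t)$ under $(\zeta,a,w)\mapsto(J^{-1}\zeta,w)$. We have proved \eqref{cost}, and $\iint\|x\|\,d\lambda\le\int\gamma\,d\mu+h(\ob)$. Apply Proposition \ref{limit}(i) to the positive part of the coordinate of $\zeta$ that corresponds to $\varphi_k$. By \eqref{feas} this gives $\iint\varphi_k\,d\lambda\le\varphi_k(\ob)$. So $\lambda$ is a relaxed allocation, by \eqref{cone}. Finally, if $w=0$ a.e., the choice $v=(1-w)^+$ gives $\limsup\int(1-w_n)^+d\mu=1$, which is the last assertion.
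\end{proof}

\begin{lem}\label{price}
In cases {\rm(b)} and {\rm(c)} of Theorem \ref{main}, and in setting {\rm(M)} with $X(t)=E_+$, some subsequence has a limit cost $p$ that is a regular price system and satisfies $p\le\liminf p_n$ on $E_+$.
\end{lem}

\begin{proof}
\emph{Case} (c). The $p_n$ form a bounded sequence in $E^*_+$. Let $p$ be the weak$^*$ limit of a subsequence, and take $y_n=y$.

\emph{Case} (b). Let $p$ be the $\Gamma$-limit of a subsequence on $(E_+,\|\cdot\|)$. Then $p\le\liminf p_n$, so $p(0)=0$. Scaling and adding recovery sequences shows that $p$ is positively homogeneous and subadditive. For superadditivity, let $\{v_n\}$ be a recovery sequence for $x+y$. Put $x_n=v_n\wedge x$ and $y_n=v_n-x_n$. These lie in $E_+$ and converge to $x$ and $y$, so
$$
p(x)+p(y)\le\liminf\,(p_n(x_n)+p_n(y_n))=p(x+y).
$$
Thus $p$ is a price system. It is a limit cost: if $\{y_n\}$ is a recovery sequence for $y\in X(t)$, then $y_n\wedge y$ lies in $X(t)$, tends to $y$, and costs no more than $y_n$.

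It remains to prove regularity. Extended by $+\infty$ outside $E_+$, the function $p$ is sublinear and lower semicontinuous. So it is the supremum of $\Psi=\{\psi\in E^*\mid\psi\le p\text{ on }E_+\}$. By the Lindel\"of property of the sets $\{x\in E_+\mid p(x)>r\}$, $r$ rational, a sequence $\{\chi_j\}$ in $\Psi$ has the same supremum on $E_+$. If $\psi,\chi\in\Psi$ and $x\in E_+$, the Riesz--Kantorovich formula and additivity of $p$ give
$$
(\psi\vee\chi)(x)=\sup_{0\le y\le x}\{\psi(y)+\chi(x-y)\}\le p(x).
$$
Hence the functionals $0\vee\chi_1\vee\dots\vee\chi_j$ increase to $p$ on $E_+$. Their successive differences are positive, so $p$ is regular.

\emph{Setting} (M). Write $p_n(x)=\int q_n\,dx$ with $q_n$ lower semicontinuous. Let $q$ be the $\Gamma$-limit on $S$ of a subsequence of $\{q_n\}$, and put $p(x)=\int q\,dx$. Then $p$ is regular, and $p\le\liminf p_n$ by Fatou's lemma. If $y$ has finite support, moving its atoms along recovery sequences gives $y_n\to y$ with $p_n(y_n)\to p(y)$. Now let $y\ne0$ with $p(y)<\infty$. Draw an i.i.d.\ sample from $y/\|y\|$, and let $y^m$ be $\|y\|$ times its $m$th empirical measure. By the strong law of large numbers, almost surely $y^m\to y$ weakly and $p(y^m)\to p(y)$. Fix such a sample. Since $E_+$ is metrizable, a diagonal choice gives $y_n\to y$ with $p_n(y_n)\to p(y)$. If $p(y)=\infty$, take $y_n=y$.
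\end{proof}

\begin{lem}\label{budget}
Let $p$ be as in Lemma \ref{price}, and let $\Lambda$ be given by Lemma \ref{joint} with $c=p$. Suppose that Assumption \ref{surv}{\rm(ii)} and \eqref{lns} hold. Then, $\Lambda$-a.e., we have $p(x)=p(\omega(t))<\infty$ and $x\in D^\circ(t,p)$, and $w=p(\omega(t))$ unless $x$ is a satiation point.
\end{lem}

\begin{proof}
If $x$ is not a satiation point, \eqref{lns} and \eqref{cost} give
$$
p(x)\ge\inf_{y\in P(t,x)}p(y)\ge w\ge\liminf w_n(t)\ge p(\omega(t)).
$$
If $x$ is a satiation point, then $x\ge\omega(t)$, and again $p(x)\ge p(\omega(t))$. On the other hand, regularity and feasibility give
$$
\iint p(x)\,d\lambda\le p(\ob)=\int p(\omega(t))\,d\mu,
$$
and $p(\ob)\le1$. So $p(x)=p(\omega(t))$ a.e., and the first chain consists of equalities.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
We first construct a price system $p$, a relaxed allocation $\lambda$ and a product measurable set $G$ with the following properties:
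\begin{itemize}
\item[($*$)] $0<p(\ob)<\infty$; $(t,x)\in G$ holds $\lambda$-a.e.; and for a.e.\ $t$, the income $p(\omega(t))$ is finite and the section $G_t$ lies in $D^\circ(t,p)$.
\end{itemize}

\emph{Step 1: cases} (b) \emph{and} (c). Take $p$ and $\Lambda$ from Lemma \ref{budget}. If $p(\ob)>0$, then ($*$) holds with $G$ the graph of $D^\circ(\cdot,p)$. This is always so in case (c), where $p(\ob)=1$. Suppose that $p(\ob)=0$, so that $p(\omega(t))=0$ a.e. Assumption \ref{surv}(i) gives $w_n(t)\ge\ep(t)$ for all $n$, so $w>0$ a.e. By Lemma \ref{budget}, $x$ is $\lambda$-a.e.\ a satiation point, and so $x\ge\omega(t)$. Feasibility then forces $\varphi_k(x)=\varphi_k(\omega(t))$ a.e.\ for all $k$, whence $x\le\omega(t)$. Thus $x\in D(t,h)$ a.e., and ($*$) holds with $h$ in place of $p$.

\emph{Step 2: case} (a). For each $j$, choose $\omega'_j$ and $\eta_j$ as in the definition of commensurability, with $\delta=1/j$. The sequence $\{p_n\}$ is pointwise bounded on $E_{\ob}$. So a subsequence converges at each of the countably many values of the $\omega'_j$. Since $|w_n(t)-p_n(\omega'_j(t))|\le\eta_j(t)$, the sequence $\{w_n\}$ is then Cauchy in $L^1(\mu)$. Passing to a further subsequence, we may assume that $w_n\to w^*$ in $L^1(\mu)$ and a.e., where $\int w^*d\mu=1$, and that the restrictions of the $p_n$ to $(X,\|\cdot\|)$ have a $\Gamma$-limit $c$. Put $c=\infty$ outside $X$. Then $c$ is a Borel limit cost. Lemma \ref{joint} gives a relaxed allocation $\lambda$ such that $(t,x)\in H(c,w^*)$ holds $\lambda$-a.e. For $(t,x)\in H(c,w^*)$,
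\begin{equation}\label{lower}
\liminf p_n(y)\ge c(y)\ge w^*(t)\quad\text{for all }y\in P(t,x).
\end{equation}

The inequality $\liminf p_n(y)\ge w^*(t)$ passes to convex combinations of points of $P(t,x)$. Since $p_n(\ob)=1$, Assumption \ref{surv}(iii) gives $\liminf p_n(x)\ge w^*(t)$ if $x$ is not a satiation point. If it is one, the same follows from $x\ge\omega(t)$. By dominated convergence, $\iint(w^*(t)-p_n(x))^+d\lambda\to0$. But $p_n$ is regular and $\lambda$ is feasible, so
$$
\iint p_n(x)\,d\lambda\le1=\int w^*d\mu.
$$
Hence $\iint|p_n(x)-w^*(t)|\,d\lambda\to0$. Pass to a subsequence along which these integrals are summable. Then $p_n(x)\to w^*(t)$ holds $\lambda$-a.e., and $p_n(\int x\,\lambda(t,dx))\to w^*(t)$ for a.e.\ $t$.

Fix a free ultrafilter on the indices of this subsequence. For $y\in E_+$ let $p(y)\in[0,\infty]$ be the limit of $p_n(y)$ along it. Then $p$ is a price system, $p(\ob)=1$, and
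\begin{equation}\label{mean}
p\Big(\int x\,\lambda(t,dx)\Big)=p(\omega(t))=w^*(t)\quad\text{a.e.}
\end{equation}
By \eqref{lower} and Lemma \ref{meas}, ($*$) holds with
$$
G=H(c,w^*)\cap\{(t,x)\mid p_n(x)\to w^*(t)\}.
$$

\emph{Step 3: assertion} (i). Let $p(\omega(t))<\infty$. Assumption \ref{surv}(i) and $p(\ob)>0$ give $p(z(t))<p(\omega(t))$. Suppose that $x\in D^\circ(t,p)$, $y\succ_tx$ and $p(y)\le p(\omega(t))$. For small $\theta>0$, the bundle $y_\theta=(1-\theta)y+\theta z(t)$ lies in $P(t,x)$ and costs less than $\omega(t)$, a contradiction. So $D^\circ(t,p)=D(t,p)$, and $(p,\lambda)$ is a relaxed Walrasian equilibrium.

\emph{Step 4: assertion} (ii). Apply Proposition \ref{purify} to $\lambda$ and $G$. The resulting $f$ has law $\int\lambda(t)\,d\mu$, so it is integrable and $\int f\,d\mu=\iint x\,d\lambda$. Since $f(t)\in D(t,p)$ a.e., $(p,f)$ is a Walrasian equilibrium.

Suppose that $\mu(A)>0$, $g(t)\succ_tf(t)$ on $A$ and $\int_Ag\,d\mu\le\int_A\omega\,d\mu$. If $p$ is regular, integrating $p(g(t))>p(\omega(t))$ over $A$ gives a contradiction. In case (a), apply \eqref{lower} to $(1-\theta)g(t)+\theta z(t)$ for small $\theta>0$. Since $\limsup p_n(z(t))\le w^*(t)-\ep(t)$, we obtain $\liminf p_n(g(t))>w^*(t)$ a.e.\ on $A$. Fatou's lemma now gives the contradiction
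$$
\int_Aw^*d\mu<\liminf\int_Ap_n(g(t))\,d\mu\le\lim\int_Aw_n\,d\mu=\int_Aw^*d\mu.
$$
So $f$ is in the core. \qed

\subsection{Proof of Corollary \ref{lottery}}
Give $X$ the weak topology, in which it is compact and metrizable, and let $\{v_i\}$ be dense in the unit ball of $C(X)$. Order $\tilde E=E\times\ell^1$ by the cone $E_+\times\ell^1$. The map
$$
\Theta(Q)=\Big(\int x\,dQ,\ \Big(2^{-i}\int v_i\,dQ\Big)_i\Big)
$$
is an affine homeomorphism of $\Pi(X)$ onto a weakly compact convex subset $\tilde X$ of that cone. Consider the economy with consumption set $\tilde X$, endowments $\Theta(\delta_{\omega(t)})$ and expected utility preferences. Assumptions \ref{pref}, \ref{cap} and \ref{surv}(iv) hold. The order ignores the second coordinate, so commensurability and Assumption \ref{surv}(i) are inherited. A satiating lottery is carried by the satiation points of $X$, which gives Assumption \ref{surv}(ii).

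For Assumption \ref{surv}(iii), fix $t$, $\ep>0$ and a nonsatiating lottery $Q$. The set $N\subset X$ of nonsatiation points has $Q(N)>0$. For $x\in N$, the set of lotteries $R$ with $\int u(t,y)\,dR>u(t,x)$ and $\int y\,dR\le x+\ep\ob$ is nonempty, and this multifunction has a Borel graph. Take a $Q$-measurable selection $R_x$, and put $R_x=\delta_x$ outside $N$. The lottery $\int R_x\,dQ$ is strictly preferred to $Q$, and its mean is at most $\int x\,dQ+\ep\ob$.

The proof of Theorem \ref{main}(a) now gives a relaxed equilibrium $(\tilde p,\tilde\lambda)$ satisfying \eqref{mean}, in which the aggregate endowment has value one. Since $\tilde p(0,m)+\tilde p(0,-m)=0$, we have $\tilde p(x,m)=p(x)$ for a price system $p$ on $E_+$. Define $\lambda(t)$ by letting $\Theta(\lambda(t))$ be the barycenter of $\tilde\lambda(t)$. Then $\lambda$ is a relaxed allocation, and $\lambda(t)$ is affordable on average by \eqref{mean}. It is optimal because it is a mixture of optimal lotteries. \qed

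\subsection{Proof of Theorem \ref{aumann}}
Choose compact sets $S_1\subset S_2\subset\cdots$ in $S$ with $\ob(S\setminus S_j)\le2^{-j}$, and put
$$
h(x)=x(S)+\sum_jx(S\setminus S_j).
$$
This is the integral of a lower semicontinuous function, so $h$ is regular. Also $0<h(\ob)<\infty$ and $\|x\|\le h(x)$. The set $\{h\le r\}$ is weakly closed and bounded, and on it $x(S\setminus S_j)\le r/j$. By Prokhorov's theorem it is compact, so Assumption \ref{cap} holds. There are no satiation points, and Assumption \ref{surv}(iii) holds with $y=x+\ep\ob$. Take $p(x)=\int q\,dx$, $\Lambda$ and $\lambda$ from Lemma \ref{budget}.

Suppose that $p(\ob)=0$. Then $w=p(\omega(t))=0$ holds $\Lambda$-a.e. By Lemma \ref{joint}, for some $n$ the set $A=\{t\mid w_n(t)\le\eta/2\}$ has measure at least $1-\eta$. Assumption \ref{mono}(ii) gives $\eta=p_n(\eta\ob)\le\int_Aw_n\,d\mu\le\eta/2$, a contradiction.

So $0<p(\omega(t))<\infty$ on a set of positive measure. For these agents, Step 3 above with $z(t)=0$ gives $D^\circ(t,p)=D(t,p)$. In particular some demand set contains a point $x$. Since $x+\delta_s$ is preferred to $x$, we have $q(s)>0$ for every $s\in S$. An agent with zero income therefore has budget set $\{0\}$, and again $D^\circ(t,p)=D(t,p)$. Hence $(p,\lambda)$ is a relaxed Walrasian equilibrium.

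Since $p(x)=p(\omega(t))$ holds $\lambda$-a.e., the positive measure $\ob-\iint x\,d\lambda$ has value zero. As $q>0$, it vanishes. This proves (i), and (ii) follows from Proposition \ref{purify} applied to the graph of $D^\circ(\cdot,p)$. \qed

\section{Appendix 2}
\subsection{Proof of Theorem \ref{dual}}
(a): Take a dense sequence among the elements of the predual that are nonnegative on $E_+$, and rescale it to a sequence $\{\varphi_k\}$ with $\sum\|\varphi_k\|<\infty$. By the bipolar theorem, \eqref{cone} holds. The linear map $I:E\to\ell^1$, $Ix=(\varphi_k(x))_k$, satisfies $Ix\ge0$ if and only if $x\ge0$, and so it is injective. It maps $X$ homeomorphically onto a norm compact set, and it carries Gelfand integrals of $X$-valued functions to Bochner integrals. The image economy satisfies the hypotheses of Theorem \ref{main}(a). Its equilibria, pure or relaxed, pull back to equilibria of $\E$ with price $p\circ I$.

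(b): Let $\nu'$ be a probability measure equivalent to $\nu$. The inclusion of $L^\infty(\nu)$ in the separable Banach lattice $L^1(\nu')$ is weak$^*$-to-weak continuous. So it maps $X$ homeomorphically onto a weakly compact solid set, and it carries Gelfand integrals of $X$-valued functions to Bochner integrals. Let $p(x)=\int qx\,d\nu'$ be a regular price system with $p(\ob)<\infty$. Since $\ob$ is bounded away from zero, $q\,d\nu'/d\nu\in L^1(\nu)$. Thus $p$ is weakly$^*$ continuous on $X$, and either form of the nonsatiation condition implies \eqref{lns}. Theorem \ref{main}(b) applies. \qed

\subsection{Proof of Theorem \ref{nec}}
We build preferences around a function of the kind used to refute Lyapunov's theorem on nonsaturated spaces \cite{po08,sy08,ks13}.

Rescale the $\varphi_k$ in \eqref{cone} so that $\sum\|\varphi_k\|<\infty$ and $\pi=\sum\varphi_k\in E'$ satisfies $\pi(v)=1$. Since the cone is pointed, $N(x)=\sum|\varphi_k(x)|$ is a norm on $E$, and $N=\pi$ on $E_+$. For $x,x'\in E_+$,
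$$
N(x'-x)=\pi(x'-x)+2\sum_k(\varphi_k(x)-\varphi_k(x'))^+,
$$
and the $k$th term of the sum is at most $\varphi_k(x)$. Hence weak convergence in $E_+$ implies convergence in $N$.

The space $V=E_v\cap\ker\pi$ is infinite dimensional. Choose $d_j\in V$ and $d_j^*\in E'$ with $d_i^*(d_j)=\delta_{ij}$ inductively: take $d_n\ne0$ in $V\cap\bigcap_{j<n}\ker d_j^*$, and then find $d_n^*$ using the fact that $E'$ separates points. After rescaling, $-v\le d_j\le v$ and $\|d_j\|\le1$. The set $C=\{\sum2^{-j}c_jd_j\mid|c_j|\le1\}$ is convex, symmetric and norm compact, and it lies in $[-v,v]\cap\ker\pi$. Let $X_0$ be the convex hull of $\{0,3v\}\cup(2v+C)$.

Since $\mu$ is not saturated, there are a set $T_0$ of positive measure and a sequence $\{A_j\}$ of measurable subsets of $T_0$ that is dense in the measure algebra of $T_0$. Define
\begin{align*}
g(t)&=\sum_j2^{-j}1_{A_j}(t)\,d_j\in C,\\
u(t,x)&=\pi(x)-\frac13\min_{\sigma=\pm1}N\big(x-\pi(x)v-\sigma g(t)\big).
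\end{align*}
Then $u$ is measurable in $t$ and weakly continuous on $E_+$. Adding $y\in E_+\setminus\{0\}$ to $x$ changes the minimum by at most $N(y)+\pi(y)N(v)=2\pi(y)$. So it raises $u$ by at least $\pi(y)/3>0$, and $u$ is strictly monotone.

Suppose that $(p,f)$ is a Walrasian equilibrium. The bundles $2v\pm g(t)$ lie in $X$ and have utility $2$. Their costs add up to $2p(2v)$, so one of them is affordable. Hence $\pi(f(t))\ge u(t,f(t))\ge2$ a.e. Feasibility gives $\int\pi(f(t))\,d\mu\le2$, so $\pi(f(t))=u(t,f(t))=2$ a.e. This means that $f(t)=2v+\sigma(t)g(t)$ for a measurable $\sigma:T\to\{-1,1\}$.

The positive vector $2v-\int f\,d\mu$ is annihilated by $\pi$, so it is zero. Thus $\int\sigma g\,d\mu=0$. Applying $d_j^*$ gives $\int_{A_j}\sigma\,d\mu=0$ for every $j$. By density, $\int_A\sigma\,d\mu=0$ for every measurable $A\subset T_0$. This contradicts $|\sigma|=1$. \qed

\end{document}
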